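\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Sym}{Sym}

\title{Ancilla-free learning of shallow lattice circuits\\ over finite gate sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known algorithms for learning a worst-case shallow quantum circuit $U$ return a circuit for $U\otimes U^\dagger$. In three or more dimensions, those for learning $U\ket{0^n}$ return a circuit that also prepares a junk state. The extra factor cancels topological obstructions that have not been classified in high dimension. We show that it can be removed without classifying them. Let $U$ be a constant-depth circuit over a fixed finite gate set, on a cubic lattice of any fixed dimension with open boundary. From $O(\log n)$ randomized measurement samples, a polynomial-time classical algorithm finds a constant-depth nearest-neighbor circuit that equals $U$ up to phase and uses no ancillas. The same holds for $U\ket{0^n}$, given only copies of this state. The learned circuit uses a larger finite gate set, and our bound on its depth is not explicit. As a consequence, these states can be efficiently distinguished from all states that are far from ancilla-free shallow circuits, even invertible ones. The geometry is essential: on general bounded-degree graphs, it is NP-hard to distinguish constant-depth SWAP circuits from qubit permutations whose exact ancilla-free depth exceeds $n^{c/\log\log n}$.
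\end{abstract}

\tableofcontents

\section{Introduction}

Huang, Liu, Broughton, Kim, Anshu, Landau and McClean \cite{HLB} proved that an unknown constant-depth circuit $U$ on $n$ qubits can be learned in polynomial time. Their algorithm returns a circuit on $2n$ qubits that implements $U\otimes U^\dagger$. Similarly, the algorithms that learn $U\ket{0^n}$ on a lattice of arbitrary dimension prepare it together with a second state, which is then discarded \cite{LL,KKR}. This leaves open a basic form of the learning problem. Given a device that runs a shallow circuit, can we find a shallow circuit that does the same thing \emph{on the same qubits}?

The difficulty is topological. The algorithms above work equally well for quantum cellular automata and invertible states, which need not come from shallow circuits. The extra factor is what cancels the obstruction. A learner that returns a shallow circuit for $U$ alone must prove that every such obstruction vanishes. In high dimension the obstructions have not been classified, and even in two dimensions they cannot be ruled out one neighborhood at a time. We show that the problem is nevertheless tractable on lattices, and that it is intractable on general graphs.

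\begin{theorem*}[Summary of main results]
Fix a dimension, a depth and a finite gate set. On a cubic lattice with open boundary, circuits with these parameters and their output states can be learned exactly, in polynomial time, as constant-depth nearest-neighbor circuits without ancillas. The statement for circuits does not extend to all bounded-degree graphs unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{theorem*}

\subsection{Background}

\paragraph{Learning with ancillas}
The algorithm of \cite{HLB} sews local inversions into a circuit for $U\otimes U^\dagger$, through an identity that also appears in \cite{ANW}. Landau and Liu \cite{LL} and Kim, Kim and Ranard \cite{KKR} learn shallow states in every dimension. The ancillas in \cite{LL} can be an arbitrarily small constant fraction of the qubits, but they end in a junk state. These results allow arbitrary two-qubit gates.

\paragraph{Learning without ancillas}
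For finite gate sets, \cite{HLB} gives ancilla-free learners for states in one and two dimensions. Both rest on dynamic programming along a line. For \emph{random} brickwork circuits, the gates themselves can be recovered \cite{FGZ,AHS}; see \cite{KW} for related work on all-to-all layouts. To our knowledge, no efficient worst-case learner with ancilla-free constant-depth output has been given for unitaries in dimension two or more, or for states in dimension three or more.

\paragraph{Cellular automata and invertible states}
A quantum cellular automaton (QCA) is a unitary that spreads local operators by a bounded distance. A state is invertible if its tensor product with some other state has a shallow circuit. QCAs are classified by index theory in one and two dimensions \cite{GNVW,FH}, and new phenomena appear in three \cite{HFH}. They form a generalized homology theory \cite{JY,Lud}, whose coefficient groups are not known in general. Ancillas that are left unchanged usually do not affect whether a QCA is a circuit \cite{FHH}. Translation-invariant QCAs become circuits if one allows long-range gates \cite{SDLN}. These structural results do not provide an efficient way to find a geometrically local shallow circuit in general dimension.

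\subsection{Our Results}

Let $\Lambda=\{1,\dots,L\}^k$ and $n=L^k$, with one qubit per site. Let $\cG$ be a finite set of two-qubit gates. A \emph{depth-$d$ $\cG$-circuit} has $d$ layers of disjoint nearest-neighbor gates from $\cG$. Qubits may idle, and the layout is unknown. Global phases are ignored throughout.

We use the data model of \cite{HLB}. A sample of a state is the outcome of measuring each qubit in a random Pauli basis. A sample of a unitary is a random product of single-qubit stabilizer states, together with a sample of the corresponding output state.

\subsubsection{Learning on lattices}

\begin{theorem}[Ancilla-free learning]\label{thm:main}
For every $k$, $d$ and finite $\cG$, there are a constant $D$, a finite set $\cG'$ of two-qubit gates, and a classical algorithm with the following guarantee. Let $U$ be an unknown depth-$d$ $\cG$-circuit on $\Lambda$.
\begin{enumerate}
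\item From samples of $U$, the algorithm finds a depth-$D$ $\cG'$-circuit $V$ on $\Lambda$ with $V=U$.
\item From samples of $U\ket{0^n}$, it finds such a circuit with $V\ket{0^n}=U\ket{0^n}$.
\end{enumerate}
It uses $O(\log(n/\delta))$ samples and $\mathrm{poly}(n)\log(2/\delta)$ time, and fails with probability at most $\delta$.
\end{theorem}

The constant $D$ is not explicit. If we allow ancillas that are restored exactly, we can also make the depth linear in $d$.

\begin{theorem}[Linear depth without junk]\label{thm:linear}
Under the same assumptions and with the same costs, one can find a circuit of depth at most $c_kd$ that equals $U\otimes I$, or that prepares $U\ket{0^n}\otimes\ket{0\cdots0}$, respectively. Here $c_k$ depends only on $k$. The number of ancillas per site depends only on $k,d,\cG$, and a gate may act on all qubits in a cube of side $3$.
\end{theorem}

\subsubsection{Recognizing the trivial phase}

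The complexity test of \cite{LL} rejects states that are far from all shallow circuits \emph{with discarded ancillas}. It therefore does not separate the trivial phase from other invertible phases. For finite gate sets, Theorem~\ref{thm:main} gives a test that does.

\begin{corollary}[Testing ancilla-free depth]\label{cor:test}
Fix $k,d,\cG$, and let $D$ be as in Theorem~\ref{thm:main}. Given single-qubit measurements on copies of an arbitrary pure state $\ket\psi$ on $\Lambda$, one can distinguish the following cases with probability $2/3$ in time $\mathrm{poly}(n,1/\varepsilon)$:
\begin{itemize}
\item $\ket\psi$ is prepared by a depth-$d$ $\cG$-circuit;
\item $\ket\psi$ has trace distance at least $\varepsilon$ from the output of every ancilla-free depth-$D$ circuit of arbitrary nearest-neighbor gates.
\end{itemize}
\end{corollary}

\subsubsection{Hardness on general graphs}

Sewing learns $U\otimes U^\dagger$ in constant depth on every bounded-degree graph \cite[Theorem~6]{HLB}. At this level of generality, the second factor cannot be removed efficiently and exactly.

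\begin{theorem}[Hardness of removing the ancillas]\label{thm:hard}
There are absolute constants $d_0,\kappa,c>0$ for which the following is NP-hard. The input is an $n$-vertex graph of degree at most $\kappa$, and a permutation $U$ of its qubits that moves each qubit by at most one edge. The task is to distinguish two cases:
\begin{itemize}
\item $U$ is a depth-$d_0$ circuit of SWAP gates on edges;
\item no ancilla-free circuit of arbitrary two-qubit gates on edges, of depth at most $n^{c/\log\log n}$, equals $U$.
\end{itemize}
Hence part 1 of Theorem~\ref{thm:main} does not extend to all graphs of degree $\kappa$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{theorem}

\subsection{Discussion}

\paragraph{The constants}
The algorithm solves one linear program and $O(k)$ systems of linear equations over $\Z$, each with $O(n)$ unknowns. The exponent of its running time is thus an absolute constant. It also uses finite tables that depend on $k,d,\cG$. Their existence follows from Hilbert's basis theorem, and we give no bound on their size or on $D$.

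\paragraph{What remains open}
The finiteness of $\cG$ is used to make the set of local patterns finite. We do not know whether Theorem~\ref{thm:main} has an approximate version for arbitrary $\mathrm{SU}(4)$ gates. We also do not treat periodic boundary conditions or depth growing with $n$. Theorem~\ref{thm:hard} concerns exact implementation only.

\section{Technical overview}

Write $x$ for the unknown unitary or state. The known learners produce a shallow circuit for $x\otimes\bar x$, where $\bar x$ is the unwanted factor. We call such a circuit a \emph{certificate}. We aim to convert $x$, by a shallow circuit, into a tensor product of pieces of bounded size, with boundedly many pieces near each site. We call such a product a \emph{stack}. Each piece can then be synthesized separately.

The following example shows why a global computation is needed. In two dimensions, shifting the qubits along a closed loop takes constant depth, however long the loop is. Shifting along $m$ well-separated concentric loops, all in the same direction, takes depth that grows with $m$. Yet each small neighborhood of this unitary looks like part of a shallow circuit. In this example one knows which invariant to track. Our algorithm has to work without knowing the invariants.

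\subsection{Learning a tensor power}

We record the pattern of gates that the certificate of $x$ shows in each neighborhood. Inserting the gates of $U$ one at a time expresses this record as a bounded integer combination of the records of small circuits. We cannot find that particular combination, but linear programming finds another bounded one. This gives two tensor products that have the same multiset of patterns in every neighborhood.

Locally, the two products differ only by a permutation of their factors. However, the permutations in overlapping neighborhoods need not be compatible. We take a tensor product over \emph{all} rules for choosing them, which restores the symmetry between the two sides. The result is a shallow circuit that converts $x^{\otimes N}$ into a stack, for a large constant $N$.

This use of all choices adapts an idea from Gaifullin's realization of multiples of homology classes \cite{Gai}. Combining a linear program with integer linear equations is familiar from promise constraint satisfaction \cite{BGWZ}.

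\subsection{Extracting the root}

To pass from $x^{\otimes N}$ to $x$, we push $x$ onto skeleta of a coarse cubical grid, lowering the dimension by one at each step. Reduction to skeleta is standard in the study of QCAs \cite{FH}. We measure the obstruction on each cell in an abelian group whose generators are local patterns. All we need to know about this group is that it is finitely generated. The stack for $x^{\otimes N}$ is then divided by $N$ with remainder. The quotient cancels the obstruction of $x$, and the remainder becomes a stack on the next lower skeleton. The rounding resembles that used in quantitative topology \cite{CDMW}.

Two kinds of constants must be kept apart. The depth of every intermediate circuit is $O_k(d)$, much less than the grid spacing. The number of qubits per site becomes enormous, but tensor products do not increase depth. We can therefore choose the spacing first and all other constants afterwards. At the end, the ancillas are replaced by qubits of the system.

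\section{Preliminaries}

Fix $k$, $d\ge1$ and $\cG$. A quantity is \emph{bounded} if it is at most a constant depending on $k,d,\cG$. An object is \emph{fixed} if it depends only on $k,d,\cG$; fixed finite data are built into the algorithm. Distances in $\Z^k$ are in the $\ell_\infty$ norm, and $Q^{+t}$ is the $t$-neighborhood of $Q$.

A \emph{register} has one qubit at each site of $\Z^k$. Until Section~\ref{sec:finish}, a \emph{circuit} has finitely many gates from $\cG\cup\cG^{-1}\cup\{\mathrm{SWAP}\}$, each on two qubits at distance at most $1$. Its \emph{width} is its number of registers. A $\cG$-circuit always acts on one register, with nearest-neighbor gates.

We treat unitaries and states together. Let $\Omega$ be the identity in the first case and the all-zero state in the second, on any number of qubits. A \emph{value} is a unitary, respectively a pure state, on finitely many qubits, extended by $\Omega$. Circuits act on values by left multiplication.

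The \emph{restriction} of a value $x$ to $Q$ is the map $O\mapsto x^\dagger Ox$ on operators supported in $Q$. Two values \emph{agree on $Q$} if their restrictions coincide. A value is \emph{blank on $Q$} if it agrees with $\Omega$ there. Equivalently, it has $\Omega$ as a tensor factor on $Q$. Hence blankness can be checked one qubit at a time.

\begin{fact}[Lightcones]\label{fact:cone}
Let $C$ have depth at most $t$.
\begin{enumerate}
\item[(a)] $C=C'C_Q$, where $C_Q$ is the backward lightcone of $Q$ and no gate of $C'$ touches $Q$. The circuit $C_Q$ lies in $Q^{+t}$. Deleting gates of $C'$ does not change $C^\dagger OC$ for $O$ supported in $Q$.
\item[(b)] If $x$ and $y$ agree on $Q^{+t}$, then $Cx$ and $Cy$ agree on $Q$.
\item[(c)] $x\otimes x'$ and $y\otimes y'$ agree on $Q$ if and only if both pairs of factors do.
\end{enumerate}
\end{fact}

\begin{fact}[Local tomography {\cite[Lemmas 11, 12 and 23]{HLB}}]\label{fact:data}
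Let $U$ be a depth-$d$ circuit on $\Lambda$. With probability $1-\delta$, one can estimate to any fixed accuracy all operators $U^\dagger P_iU$, for single-qubit Paulis $P_i$, from $O(\log(n/\delta))$ samples of $U$. The same holds for all reduced states of $U\ket{0^n}$ on balls of fixed radius, from samples of this state. The time is $O(n\log(n/\delta))$.
\end{fact}

For a $\cG$-circuit, each of these local objects lies in a fixed finite set up to translation, so it is learned exactly. From now on we assume that the restrictions of $x=U\Omega$ to all balls of a suitable fixed radius are known. Everything else in the learning algorithm is deterministic.

\section{Certificates}

\begin{definition}[Certificate]
A certificate $X=(A,B,C)$ consists of disjoint sets $A,B$ of registers and a circuit $C$ with $C\Omega=x\otimes\bar x$, where $x$ is on $A$ and $\bar x$ is on $B$. We call $x$ its value and $\bar x$ its complement.
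\end{definition}

Exchanging $A$ and $B$ gives a certificate with value $\bar x$ and complement $x$. Certificates are tensored by running their circuits in parallel on separate registers.

\subsection{Constructing certificates}

The first lemma restates the constructions of \cite{HLB} and \cite{LL} with the locality properties that we need.

\begin{lemma}[Certificates from local data]\label{lem:rule}
There is a rule that assigns a certificate $X(x)$ with value $x$ to every $x=W\Omega$, where $W$ is a finite depth-$d$ $\cG$-circuit. It has fixed registers and depth $O_k(d)$, and $X(\Omega)$ has no gates. The gates of $X(x)$ at a site depend only on the restriction of $x$ to a ball of radius $O_k(d)$ around it. The rule commutes with translations by $R_0\Z^k$, for some $R_0=O_k(d)$.
\end{lemma}

\begin{proof}
Below, ``first'' refers to a fixed translation-invariant order.

\emph{Unitaries.} Tile $\Z^k$ by cubes of side $2d$, and color them by parity with $2^k$ colors. For each cube $Q$ on which $x$ is not blank, let $V_Q$ be the first depth-$d$ $\cG$-circuit in $Q^{+d}$ that agrees with $x$ on $Q$. Let $S_Q$ swap $Q$ with a second register, so that $V_Q^\dagger S_QV_Q=x^\dagger S_Qx$. Apply these circuits one color at a time, and then apply $S=\prod_QS_Q$. The product is $Sx^\dagger Sx=x\otimes x^\dagger$.

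\emph{States.} Put $\Delta=(2k+3)d$ and $R_0=(k+1)(2\Delta+1)$. For $a=0,\dots,k$, delete the sites with some coordinate within $d$ of $a(2\Delta+1)+R_0\Z$. This leaves a family $\mathcal Q_a$ of cubes with disjoint $d$-neighborhoods. Each coordinate of a site is within $\Delta$ of only one of these $k+1$ progressions. Hence every ball of radius $(2k+2)d$ lies in a cube of some $\mathcal Q_a$.

In round $a$, consider each $Q\in\mathcal Q_a$ on which $x$ is not blank. Let $V_Q$ be the first inverse of a depth-$d$ $\cG$-circuit in $Q^{+d}$ such that $V_Qx$ is blank on $Q$. One exists, by Fact~\ref{fact:cone}(a) applied to $W^\dagger$. Apply $V_Q$, swap $Q$ into a register reserved for round $a$, and apply $V_Q^\dagger$.

The whole circuit fixes $x\otimes\Omega$. Take an input qubit at which $x$ is not blank. Its forward lightcone stays within distance $(2k+2)d$, so in some round it is swapped out of the system register for good. The output on the system register therefore depends only on input qubits where $x\otimes\Omega$ is blank. Hence this output is also $x$ on input $\Omega$. Since $x$ is pure, it is a tensor factor.
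\end{proof}

A certificate can be cut down to the region where its value is not blank.

\begin{lemma}[Localization]\label{lem:loc}
Let $(A,B,C)$ have depth at most $t$, and let its value $x$ be blank outside a finite set $Q$ of sites. Let $S$ swap $A$ with a fresh copy $A'$ on $Q^{+t}$, and let $C_0$ consist of the gates of $C$ inside $Q^{+2t}$. Then $(A,\,B\cup A',\,SC_0^\dagger SC_0)$ is a certificate with value $x$. It has depth at most $2t+2$ and lies in $Q^{+2t}$.
\end{lemma}

\begin{proof}
Fact~\ref{fact:cone}(a) gives $C_0^\dagger SC_0=C^\dagger SC$. For unitaries, $SC^\dagger SC=Sx^\dagger Sx=x_A\otimes x^\dagger_{A'}$.

For states, $C^\dagger SC\Omega=\chi\otimes x_{A'}$ with $\chi=C^\dagger(\Omega_A\otimes\bar x)$. The state $\Omega_A\otimes\bar x$ agrees with $C\Omega$ outside $Q$, so $\chi$ is blank outside $Q^{+t}$. The final $S$ therefore acts as a full exchange of $A$ and $A'$, and leaves $x$ on $A$.
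\end{proof}

\subsection{Skeleta and stacks}

Let $R$ be a multiple of $R_0$, specified below. A \emph{$j$-cell} is a pair $e=(v,J)$ with $v\in\Z^k$ and $J\subseteq\{1,\dots,k\}$ of size $j$. Define
\begin{align*}
\core_s(e)&=\{p:\ Rv_i+s<p_i<R(v_i+1)-s\text{ for }i\in J,\quad |p_i-Rv_i|\le s\text{ for }i\notin J\},\\
\Sigma_j(s)&=\{p:\ \text{at least $k-j$ coordinates of $p$ are within $s$ of $R\Z$}\}.
\end{align*}
Then $\Sigma_k(s)=\Z^k$ and $\Sigma_{-1}(s)=\varnothing$. The sets $\core_s(e)$, over all $j$-cells, partition $\Sigma_j(s)\setminus\Sigma_{j-1}(s)$. A \emph{$(j,t)$-circuit} has depth at most $t$ and lies in $\Sigma_j(t)$. A \emph{$(j,t)$-certificate} is a certificate with such a circuit.

All thickness parameters $s,t$ below will be $O_k(d)$, with constants independent of $R$ and of all widths. We choose $R$ at least ten times as large as all of them. For $s\ge t$ we then have
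\[
\core_{s+t}(e)^{+t}\cap\Sigma_j(t)\subseteq\core_s(e).
\]
Indeed, the $J$-coordinates of a point on the left are more than $s$ from $R\Z$, so all its other coordinates are within $t$ of $R\Z$. Likewise $\core_{s'}(e)\cap\Sigma_j(t)\subseteq\core_s(e)$ for $s'\ge s$. Fact~\ref{fact:cone} now gives two rules for a $(j,t)$-circuit $C$ and $s\ge t$.
\begin{enumerate}
\item[(C1)] The restriction of $C\Omega$ to $\core_{s+t}(e)$ depends only on the gates of $C$ inside $\core_s(e)$.
\item[(C2)] Suppose $x,y$ are blank outside $\Sigma_j(t)$ and agree on $\core_s(e)$. Then they agree on $\core_{s'}(e)$ for $s'\ge s$, and $Cx,Cy$ agree on $\core_{s+t}(e)$.
\end{enumerate}

A \emph{$j$-certificate} is a $(j,O_k(d))$-certificate of bounded width. We write
\[
x\simeq_j y
\]
if a $(j,O_k(d))$-circuit of bounded width takes $x\otimes\Omega$ to $y\otimes\Omega$, up to renaming the registers. All circuits that we build from the input lie within bounded distance of $\Lambda$. Every equivalence that we assert comes with a circuit computed in polynomial time.

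The relation $\simeq_j$ is symmetric, and it implies $\simeq_{j+1}$. It may be chained a number of times that depends only on $k$. Any bounded number of equivalences may be tensored, at no cost in depth. For $j$-certificates we have $x\otimes\bar x\simeq_j\Omega$. Hence $x\simeq_jy$ implies
\begin{equation}\label{eq:bar}
\bar x\simeq_j\bar x\otimes y\otimes\bar y\simeq_j\bar x\otimes x\otimes\bar y\simeq_j\bar y.
\end{equation}

\begin{definition}[Stack]
Let $\bg$ be a fixed finite list of $j$-certificates, with values $g_1,\dots,g_a$. Let $p:\Z^k\to\Z^a$ be finitely supported. The stack $\bg(p)$ is the tensor product of $|p_i(v)|$ copies of $g_i$ translated by $Rv$, over all $i$ and $v$. When $p_i(v)<0$, we use $\bar g_i$ in place of $g_i$.
\end{definition}

We call $p$ bounded if $\|p\|_\infty$ is. In that case we pack the copies into boundedly many \emph{sheets}, according to $i$, the sign, the multiplicity, and $v$ modulo a large constant. A sheet is one certificate consisting of widely separated translates of one list entry. The constant is chosen so that no core or ball used below meets two copies in the same sheet. Thus $\bg(p)$ is the value of a $j$-certificate.

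\begin{lemma}[Adding stacks]\label{lem:stack}
Consider a tensor product of translates of the $g_i$ and $\bar g_i$ by vectors in $R\Z^k$, on disjoint qubits of boundedly many registers, with boundedly many copies at each position. If its signed multiplicities are $p$, then it is $\simeq_j\bg(p)$. In particular, $\bg(p)\otimes\bg(q)\simeq_j\bg(p+q)$ for bounded $p,q$.
\end{lemma}

\begin{proof}
Erase opposite pairs $g_i\otimes\bar g_i$ at the same position by the inverse of their circuit. To move a remaining copy of $g_i$, create $g_i\otimes\bar g_i$ on fresh qubits, with the new $g_i$ in the desired sheet. Then erase the old $g_i$ together with the new $\bar g_i$. Copies of $\bar g_i$ are moved in the same way. Each operation receives its own fresh qubits, so all copies are handled in parallel with bounded width.
\end{proof}

\subsection{Clearing the cells}

Let $y$ be blank outside $\Sigma_j(s)$. We say that $y$ is \emph{$s$-trivial at} a $j$-cell $e$ if $y\otimes\Omega$ agrees on $\core_s(e)$ with $E_e\Omega$ for some $(j,s)$-circuit $E_e$. We call $E_e$ a \emph{witness}. Any tensor product of values that are $s$-trivial at $e$ is again $s$-trivial at $e$.

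\begin{lemma}[Clearing]\label{lem:clear}
Let $s=O_k(d)$. Suppose the value $y$ of a bounded-width $(j,s)$-certificate is $s$-trivial at every $j$-cell. Suppose the witnesses have bounded width and only finitely many are nonempty. Then $y\simeq_jy'$, where $y'$ is the value of a $(j-1,7s)$-certificate of bounded width.
\end{lemma}

\begin{proof}
Let $E$ consist of the gates of $E_e$ inside $\core_s(e)$, for all $e$. The cores are disjoint, so $E$ is a $(j,s)$-circuit. By (C1) and (C2), $y\otimes\Omega$ agrees with $E\Omega$ on every $\core_{2s}(e)$. Hence $y'=E^\dagger(y\otimes\Omega)$ is blank on every $\core_{3s}(e)$. It is also blank outside $\Sigma_j(s)$, so it is blank outside $\Sigma_{j-1}(3s)$.

Appending $E^\dagger$ to the given certificate yields a certificate for $y'$ of depth at most $2s$. Apply Lemma~\ref{lem:loc}, with $Q$ the intersection of $\Sigma_{j-1}(3s)$ and a box containing all the gates.
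\end{proof}

\section{Learning shallow lattice circuits without ancillas}

\subsection{Translation-invariant integer systems}

Let $G$ be a finitely generated abelian group. All functions on $\Z^k$ in this subsection are finitely supported.

\begin{lemma}[Finitely many generators]\label{lem:noether}
Every set $\mathcal Z$ of functions $\Z^k\to G$ has a finite subset $\mathcal Z_0$ with the following property. Each $z\in\mathcal Z$ supported in a box $Q$ is an integer combination of translates of elements of $\mathcal Z_0$, each supported in $Q$.
\end{lemma}

\begin{proof}
For $z\in\mathcal Z$ supported in $Q=\prod_i[a_i,b_i]$, put
\[
f(z,Q)=\sum_{v\in Q}z(v)\prod_{i=1}^k\xi_i^{\,v_i-a_i}\eta_i^{\,b_i-v_i}\in G[\xi,\eta].
\]
This is homogeneous of degree $b_i-a_i$ in each pair $(\xi_i,\eta_i)$. By Hilbert's basis theorem, $G[\xi,\eta]$ is a Noetherian module over $\Z[\xi,\eta]$. So the submodule generated by all $f(z,Q)$ is generated by finitely many of them, say the $f(z_l,Q_l)$.

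Express $f(z,Q)$ in these generators, and keep only the terms of its own multidegree. Each such term is an integer multiple of a monomial times some $f(z_l,Q_l)$. That product equals $f(z',Q)$ for a translate $z'$ of $z_l$ supported in $Q$.
\end{proof}

\begin{lemma}[Division with remainder]\label{lem:divide}
Let $T$ be a fixed homomorphism from functions $\Z^k\to\Z^a$ to functions $\Z^k\to G$ that commutes with translations. There are fixed $\sigma_1,\dots,\sigma_m\in\ker T$ such that the following holds, where $Ku=\sum_{l,v}u_l(v)\,\sigma_l(\cdot-v)$.

Given $N\ge1$ and $p,q$ supported in a box $Q$ with $N\,Tp=Tq$, one can compute integer-valued $p',u$, supported within bounded distance of $Q$, such that
\[
Tp'=Tp,\qquad Np'=q+Ku,\qquad 0\le u_l(v)<N.
\]
The time is polynomial in $|Q|$ and the input length. Moreover, $\|p'\|_\infty\le\|q\|_\infty/N+\sum_l\|\sigma_l\|_1$.
\end{lemma}

\begin{proof}
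Obtain the $\sigma_l$ from Lemma~\ref{lem:noether} with $\mathcal Z=\ker T$. Then $Np-q=Ku_0$ for some $u_0$ supported within bounded distance of $Q$. We can find $u_0$, since linear systems over $\Z$ are solvable in polynomial time \cite{KB}. Write $u_0=Nu_1+u$ with $0\le u_l(v)<N$, and put $p'=p-Ku_1$.
\end{proof}

\subsection{Locally isomorphic certificates}

Let $X,Y$ be certificates with the same register sets $A,B$, and let $\Pi=\Sym(A)\times\Sym(B)$. We say that $\pi\in\Pi$ \emph{matches $X$ to $Y$ on $Q$} if renaming registers by $\pi$ turns the gates of $X$ inside $Q$ into those of $Y$, layer by layer. The certificates are \emph{$\rho$-locally isomorphic} if there is a match on every ball of radius $\rho$. Put $\rho_0=2(k+2)R$.

\begin{proposition}[Local isomorphism gives equivalent powers]\label{prop:iso}
If the $k$-certificates $X,Y$ are $\rho_0$-locally isomorphic, then $(x\otimes\bar y)^{\otimes N}\simeq_k\Omega$ for a bounded $N\ge1$.
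\end{proposition}

\begin{proof}
Suppose $X,Y$ are $\rho$-locally isomorphic $(j,t)$-certificates of bounded width, with $\rho\ge4R$. We construct $(j-1,14t)$-certificates $X',Y'$ of bounded width that are $(\rho-2R)$-locally isomorphic and satisfy
\begin{equation}\label{eq:step}
x'\simeq_j(x\otimes\bar y)^{\otimes M},\qquad y'\simeq_j(y\otimes\bar x)^{\otimes M},\qquad M=|\Pi|!\,.
\end{equation}
By \eqref{eq:bar}, this gives $x'\otimes\overline{y'}\simeq_j(x\otimes\bar y)^{\otimes2M}$. We apply the step for $j=k,\dots,0$. The final certificates have no gates, which proves the proposition.

\emph{Construction.} Fix a total order $o$ on $\Pi$. For each $j$-cell $e$, let $\pi_{e,o}$ be the first element in this order that matches $X$ to $Y$ on $\core_t(e)$. Now place $X$ and $Y$ on separate registers. By (C1) and Fact~\ref{fact:cone}(c), $\bar y$ agrees on $\core_{2t}(e)$ with $\bar x$ renamed by $\pi_{e,o}$. So $x\otimes\bar y$ is $2t$-trivial at $e$. The witness consists of the gates of $X$ inside $\core_t(e)$, with the $B$-registers of $X$ replaced by those of $Y$ according to $\pi_{e,o}$.

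Let $F(X,Y,o)$ be the certificate that the proof of Lemma~\ref{lem:clear} produces from these witnesses. Use the same box in all applications of that lemma in this step. Define
\[
X'=\bigotimes_oF(X,Y,o),\qquad Y'=\bigotimes_oF(Y,X,o),
\]
where $o$ ranges over all $M$ total orders. Then \eqref{eq:step} holds.

\emph{Local isomorphism.} Let $\pi$ match $X$ to $Y$ on a ball $Q$ of radius $\rho$, and let $Q'$ be the concentric ball of radius $\rho-2R$. Renaming by $(\pi,\pi^{-1})$ turns the ordered pair $(X,Y)$ into $(Y,X)$ on $Q$.

Suppose the witness at $e$ has a gate in $Q'$. Then $\core_t(e)\subseteq Q$. On this core, an element $\tau\in\Pi$ matches $X$ to $Y$ if and only if $\pi^{-1}\tau\pi^{-1}$ matches $Y$ to $X$. Let $o^*$ be the image of the order $o$ under the bijection $\tau\mapsto\pi^{-1}\tau\pi^{-1}$. The match selected at $e$ by $F(Y,X,o^*)$ is then $\pi^{-1}\pi_{e,o}\pi^{-1}$. Hence $(\pi,\pi^{-1})$ turns the witness of $F(X,Y,o)$ at $e$ into that of $F(Y,X,o^*)$. Note that $o^*$ does not depend on $e$.

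The remaining operations in Lemmas~\ref{lem:clear} and~\ref{lem:loc} are truncation to sets of sites, inversion, composition, and swaps with fresh copies of registers. All of them commute with renaming, if fresh copies are renamed like their originals. So $(\pi,\pi^{-1})$ induces a match of $F(X,Y,o)$ to $F(Y,X,o^*)$ on $Q'$. Since $o\mapsto o^*$ is a bijection, these matches combine to a match of $X'$ to $Y'$ on $Q'$.
\end{proof}

\subsection{Learning a tensor power}

\begin{proposition}[A stack for a power of $x$]\label{prop:power}
There is a fixed list $\bg$ of $k$-certificates with the following property. Let $x=U\Omega$ for a depth-$d$ $\cG$-circuit $U$ on $\Lambda$. From the local restrictions of $x$, one can compute bounded $N\ge1$ and $q$ with $x^{\otimes N}\simeq_k\bg(q)$.
\end{proposition}

\begin{proof}
Let $W$ be a finite depth-$d$ $\cG$-circuit. Its \emph{pattern at $v$} is the list of gates of $X(W\Omega)$ inside the ball of radius $\rho_0+R$ around $Rv$, translated to the origin. There are finitely many patterns. Let $G$ be the free abelian group on the nonempty ones. Let $\lambda(W):\Z^k\to G$ record the pattern at each $v$, with the empty pattern recorded as $0$.

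By Lemma~\ref{lem:rule}, we can compute $\lambda(U)$ from the data. Also, $\lambda(W)(v)$ depends only on the gates of $W$ within a fixed distance $r\ge R$ of $Rv$. Let $W_1,\dots,W_a$ be all depth-$d$ $\cG$-circuits within distance $4r$ of the origin. Let $\bg$ list their certificates $X(W_i\Omega)$, and put
\[
Tp=\sum_{i,v}p_i(v)\,\lambda(W_i)(\cdot-v).
\]

\emph{The equation $Tp=\lambda(U)$ has a bounded integer solution.} Start from the empty circuit and insert the gates of $U$ one at a time. Inserting a gate changes $\lambda$ only at points $v$ with $Rv$ within $r$ of that gate. The change is unaffected if we delete all gates farther than $2r$ from it. So the change is a translate of some $\lambda(W_i)-\lambda(W_{i'})$, centered within $R$ of the gate. Only boundedly many gates of $U$ are near any point. Summing the changes therefore gives a bounded solution, supported in a known box $Q$ with $O(n)$ points.

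\emph{Finding such a solution.} Compute any integer solution $p_0$ supported in $Q$. By linear programming, compute a rational solution $b$ supported in $Q$ that minimizes $\|b\|_\infty$. This minimum is bounded. Let $M$ be a common denominator of $b$, so that $M\,Tp_0=T(Mb)$. Lemma~\ref{lem:divide} now gives a bounded integer solution $p$.

Write $p=p^+-p^-$ with $p^\pm\ge0$, and consider the certificates of $x\otimes\bg(p^-)$ and $\bg(p^+)$. Count $X(x)$ as a sheet, and add empty sheets until both have the same number of sheets. The equation $\lambda(U)+Tp^-=Tp^+$ says that at each $v$ their sheets have the same multiset of patterns. So they are $\rho_0$-locally isomorphic, by permutations of sheets. Proposition~\ref{prop:iso} and Lemma~\ref{lem:stack} give $x^{\otimes N}\simeq_k\bg(Np)$.
\end{proof}

\subsection{Extracting the root}

\begin{proposition}[Descending one skeleton]\label{prop:root}
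Let $0\le j\le k$, and let $\bg$ be a fixed list of $j$-certificates. Suppose we are given a $j$-certificate $X$, bounded $N\ge1$ and $q$, and an equivalence $x^{\otimes N}\simeq_j\bg(q)$. There are a fixed finite extension of $\bg$ and a fixed list $\bg'$ of $(j-1)$-certificates for which we can compute a $(j-1)$-certificate $X'$ and bounded $p',q'$ with
\[
x\simeq_jx'\otimes\bg(p'),\qquad x'^{\otimes N}\simeq_{j-1}\bg'(q').
\]
\end{proposition}

\begin{proof}
Choose $t=O_k(d)$ so that $X$ and the entries of $\bg$ are $(j,t)$-certificates, and so that $x^{\otimes N}\otimes\bg(-q)\otimes\Omega$ is the output of a $(j,t)$-circuit on $\Omega$. Let $w$ be a fixed bound on the widths of $X$ and of the entries of $\bg$. Call a $(j,t)$-certificate of width at most $w$ \emph{basic}.

\medskip\noindent\textbf{Step 1: Charges.}
The \emph{pattern} of a basic certificate at a $j$-cell $e$ consists of its register sets and its gates inside $\core_t(e)$. It is empty if there are no such gates. We number registers consecutively, so there are finitely many patterns at $e$. A \emph{word} is a formal tensor product of values and complements of basic certificates. Its \emph{count at $e$} is the formal sum of their nonempty patterns, with sign $+$ for values and $-$ for complements.

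Let $G_e$ be the free abelian group on the nonempty patterns at $e$, modulo the subgroup generated by the counts of words that are $t$-trivial at $e$. Translation identifies $G_{(v,J)}$ with $G_{(0,J)}$. Put $G=\bigoplus_{|J|=j}G_{(0,J)}$, a fixed finitely generated group. The counts of a word $y$ define its \emph{charge} $c(y):\Z^k\to G$. We claim:
\begin{quote}
$(*)$ A word with boundedly many factors and zero charge is $\simeq_j$ to the value of a $(j-1)$-certificate.
\end{quote}

Let $y$ be such a word, and fix $e$. There are words $y_+,y_-$, both $t$-trivial at $e$, such that $y\otimes y_-$ and $y_+$ have the same count. Pairs $z\otimes\bar z$ from basic certificates are $t$-trivial. Append such pairs to $y_\pm$ until $y\otimes y_-$ and $y_+$ have equally many factors of each sign and each nonempty pattern. By (C1), they then agree on $\core_{2t}(e)$, after adding blank registers and renaming.

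Let $E_\pm$ be witnesses for $y_\pm$. Then $y\otimes E_-\Omega$ agrees with $E_+\Omega$ on $\core_{2t}(e)$. By (C2), $y\otimes\Omega$ agrees with $E_-^\dagger E_+\Omega$ on $\core_{3t}(e)$. Thus $y$ is $3t$-trivial at $e$.

The witness can be chosen to depend only on the list of signed patterns of $y$ at $e$. There are finitely many such lists, so the witnesses have bounded width and can be read from a fixed table. If all the patterns are empty, we use the empty witness. Lemma~\ref{lem:clear} now proves $(*)$.

\medskip\noindent\textbf{Step 2: Division.}
Apply Lemma~\ref{lem:noether} to the set of charges of the values of all basic certificates. For each of the finitely many generators, append to $\bg$ a basic certificate with that charge. Every sheet of a stack $\bg(p)$ is basic, so the stack is a word. The map $Tp=c(\bg(p))$ is a homomorphism that commutes with translations.

By the choice of generators, $Tp=c(x)$ has an integer solution whose copies lie within bounded distance of $\Lambda$. We compute one; it need not be bounded. The word $x^{\otimes N}\otimes\bg(-q)$ is $t$-trivial at every cell, so $N\,Tp=Tq$. Lemma~\ref{lem:divide} gives bounded $p'$ and $u$ with
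\[
Tp'=c(x),\qquad Np'=q+Ku.
\]
By $(*)$, we have $x\otimes\bg(-p')\simeq_jx'$ for a $(j-1)$-certificate $X'$. This gives the first conclusion.

Each $\bg(\sigma_l)$ also has zero charge. By $(*)$, it is $\simeq_j$ to the value of a fixed $(j-1)$-certificate. Let $\bg'$ list these certificates. Applying the translates of these equivalences in parallel, and using Lemma~\ref{lem:stack}, we get $\bg(Ku)\simeq_j\bg'(u)$. Therefore
\begin{equation}\label{eq:rem}
x'^{\otimes N}\otimes\bg'(u)\simeq_j\bg(q-Np'+Ku)=\Omega.
\end{equation}

\medskip\noindent\textbf{Step 3: Moving the equivalence to the lower skeleton.}
By \eqref{eq:rem}, the value $y=x'^{\otimes N}\otimes\bg'(u)\otimes\Omega$ equals $E\Omega$ for a $(j,s)$-circuit $E$ of bounded width. Take $s=O_k(d)$ large enough that $y$ is blank outside $\Sigma_{j-1}(s)$.

Let $E_e$ be the backward lightcone of $\core_{2s}(e)$ in $E$. It lies in $\core_s(e)$, so these lightcones are disjoint. By Fact~\ref{fact:cone}(a),
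\[
E=E'\prod_eE_e,
\]
where no gate of $E'$ touches any $\core_{2s}(e)$. Hence $E'$ is a $(j-1,2s)$-circuit.

The value $f_e=E_e\Omega$ agrees with $y$ on $\core_{2s}(e)$, so it is blank there. It is therefore blank outside $\core_s(e)\setminus\core_{2s}(e)$, which is a subset of $\Sigma_{j-1}(2s)$. Regard $E_e$ as a certificate with $B=\varnothing$. Lemma~\ref{lem:loc} turns it into a $(j-1)$-certificate for $f_e$.

The circuits $E_e$ have bounded width, depth and diameter, so there are finitely many possibilities up to translation. Append all the resulting certificates to $\bg'$. We have shown that
\[
x'^{\otimes N}\otimes\bg'(u)\simeq_{j-1}\bigotimes_ef_e.
\]
By Lemma~\ref{lem:stack}, the right side is $\simeq_{j-1}\bg'(u')$ for a bounded $u'$. The second conclusion follows with $q'=u'-u$.
\end{proof}

\subsection{Removing the ancillas (Proof of Theorem~\ref{thm:main})}\label{sec:finish}

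Learn the local restrictions of $x=U\Omega$ by Fact~\ref{fact:data}. Apply Proposition~\ref{prop:power}, and then Proposition~\ref{prop:root} for $j=k,\dots,0$, starting from the certificate $X(x)$. A $(-1)$-certificate has no gates, so the last remainder is blank. We have thus computed, in polynomial time, an identity
\begin{equation}\label{eq:normal}
x\otimes\Omega=Eh.
\end{equation}
Here $E$ has depth $O_k(d)$ and bounded width, and $h$ is a bounded stack over a fixed list.

Each factor of $h$ is a fixed unitary or state on boundedly many qubits. It has an exact circuit of two-qubit gates \cite{Bar}, which can be made local using SWAPs. Move each qubit in use outside $\Lambda$ to the nearest site of $\Lambda$, by clamping its coordinates. This increases no distance. We obtain
\[
x\otimes\Omega=C\Omega,
\]
where $C$ has depth at most a fixed $r$ and at most a fixed number $a$ of ancillas per site. Its gates come from a fixed finite set.

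It remains to replace the ancillas by system qubits. For QCAs, a result of this kind appears in \cite{FHH}. We give a direct argument that also covers states.

Partition $\Lambda$ into boxes with sides between $\ell$ and $2\ell$. For a box $Q$, let $Q_1$ and $Q_2$ consist of its sites at distance more than $r$ and more than $r+d$ from $\Z^k\setminus Q$. Choose the constant $\ell$ so that always $a|Q\setminus Q_1|\le|Q_2|$. If $L<\ell$, then $n$ is bounded and we use exhaustive search instead.

Write $C=C'\prod_QC_Q$, where $C_Q$ is the backward lightcone of $Q_1$. Then $C_Q$ lies in $Q$, and $C'$ touches no $Q_1$. The value $C_Q\Omega$ agrees with $x\otimes\Omega$ on $Q_1$.

Next, find a depth-$d$ circuit $V_Q$ on the system qubits of $Q_1$ such that $V_Qx$ is blank on $Q_2$. The backward lightcone of $Q_2$ in $U^\dagger$ is one, and candidates can be tested against $C_Q\Omega$. Put $z_Q=V_QC_Q\Omega$. Since $V_Q$ commutes with $C'$,
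\begin{equation}\label{eq:borrow}
\Big(\prod_QV_Q\Big)x\otimes\Omega=C'\bigotimes_Qz_Q.
\end{equation}

The value $z_Q$ is blank on the ancillas in $Q_1$ and on the system qubits in $Q_2$. So the right side of \eqref{eq:borrow} uses none of those qubits. Exchange the name of each ancilla in $Q\setminus Q_1$ with that of a distinct system qubit in $Q_2$. The left side is blank on all the exchanged qubits, so it does not change. The right side now uses only system qubits.

Finally, synthesize each renamed $z_Q$ on its own box, apply the renamed $C'$, and apply all $V_Q^\dagger$. This produces $x$ without ancillas. Each gate spans a bounded distance, so routing by SWAPs gives a nearest-neighbor circuit of bounded depth. Only finitely many $z_Q$ occur up to translation, so the gates come from a fixed finite set $\cG'$. \qed

\subsection{Linear depth (Proof of Theorem~\ref{thm:linear})}

By \eqref{eq:normal}, it suffices to produce each factor $g$ of $h$ in depth $O_k(d)$. We use a finite version of the Eilenberg swindle. The certificate of $g$ lies in a box of bounded side $m$. Clamping onto successively smaller boxes gives $1$-Lipschitz maps $f_0,\dots,f_m$. Here $f_0$ is the identity, $f_m$ is constant, and consecutive maps differ by distance at most $1$.

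Start with $g$, and call it copy $0$. For all $i=1,\dots,m$ in parallel, create copy $i$ of $g\otimes\bar g$ on fresh qubits, placing the qubits of site $p$ at $f_i(p)$. Then, for all $i<m$ in parallel, erase copy $i$ of $g$ together with copy $i+1$ of $\bar g$. This takes depth $O_k(d)$, with gates spanning distance at most $2$. Only copy $m$ of $g$ remains, and it sits at one site. A single gate at that site erases it.

Run this procedure backwards for all factors of $h$ in parallel, apply $E$, and clamp all qubits into $\Lambda$ as before. Each gate lies in a cube of side $3$. Within each layer, merge the gates assigned to the same cube. The cubes fall into $3^k$ families of disjoint cubes, so the total depth is $O_k(d)$. \qed

\section{Recognizing the trivial phase (Proof of Corollary~\ref{cor:test})}

Run the state learner with $\delta=1/10$, and stop it at its polynomial time bound. Reject unless it returns an ancilla-free nearest-neighbor circuit $V$ of depth at most $D$. Otherwise consider
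\[
\mu=\sum_{i\in\Lambda}\bra\psi V\big(\ket1\bra1\big)_iV^\dagger\ket\psi.
\]
Each term involves a known observable on boundedly many qubits. So $\mathrm{poly}(n,1/\varepsilon)$ fresh samples estimate $\mu$ to within $\varepsilon^2/3$, with probability $9/10$. Accept if the estimate is below $\varepsilon^2/2$.

In the first case of the corollary, $\mu=0$ whenever the learner succeeds. In the second, every possible $V$ has $\mu\ge1-|\bra\psi V\ket{0^n}|^2\ge\varepsilon^2$. \qed

\section{Hardness on bounded-degree graphs (Proof of Theorem~\ref{thm:hard})}

Lemma~\ref{lem:divide} finds small integer solutions because the system is translation invariant. On a general graph, we can encode an arbitrary sparse integer system. Its variables will be the indices of shifts along the boundaries of tubes, as in chiral Floquet circuits \cite{PFMPV}. We use two known results.

\begin{fact}[Closest vector in $\ell_\infty$ {\cite{Din}}]\label{fact:cvp}
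For some $c_0>0$ the following is NP-hard. The input, of length $s$, consists of an integer matrix $B$ with independent columns, an integer vector $t$, and an integer $r\ge1$. With $\gamma=s^{c_0/\log\log s}$, distinguish $\min_y\|By-t\|_\infty\le r$ from $\min_y\|By-t\|_\infty>\gamma r$, where $y$ ranges over integer vectors.
\end{fact}

\begin{fact}[Index theory {\cite{GNVW}}]\label{fact:index}
Place at most $m$ qubits at each position of a circle $\Z_\ell$. A unitary that spreads operators by at most $r\le\ell/20$ positions has an integer index, the binary logarithm of the index of \cite{GNVW}. It is additive under tensor products, changes sign under reflection, and has absolute value at most $mr$. It equals $1$ for the unit shift of a ring of qubits. It vanishes for circuits of depth at most $r$ whose gates join equal or adjacent positions. Since it can be computed locally at any position, it also vanishes for unitaries supported on half of the circle.
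\end{fact}

\paragraph{A sparse system}
Start from the equations $By-t=e$. Write each unknown as a difference of two binary numbers. Use $\lfloor\log_2r\rfloor+1$ digits for the entries of $e$. Polynomially many digits suffice for those of $y$, by Cramer's rule.

Move negative terms to the other side, and expand multiplication by constants into shifts and additions. Express each addition by equations $a+b+c=a'+c'+c'$ on digits and carries. Pin constant digits by equations $z=0$ or $z=1$. Give each occurrence of a variable its own copy, join the copies by a chain of equalities, and list every equation twice.

We get a system of polynomial size. Each equation has at most six terms with coefficients $\pm1$, and has right side $0$ or $1$. Each variable occurs between two and six times. In the first case of Fact~\ref{fact:cvp}, there is a $0/1$ solution. The digit equations imply $By-t=e$ for arbitrary integer values of the variables. So an integer solution $z$ gives $\|By-t\|_\infty\le4r\|z\|_\infty$. In the second case, therefore, every integer solution has $\|z\|_\infty>\gamma/4$.

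\paragraph{The graph}
Let $D=\lfloor\sqrt\gamma/3\rfloor$, which we may assume is positive, and let $\ell=100D$. The graph has the following parts.
\begin{itemize}
\item For each equation, take an oriented $\ell$-cycle.
\item For each variable with $m$ occurrences, join two vertices by paths $P_1,\dots,P_m$ of length $\ell/2$. Its $a$th cycle goes out along $P_a$ and back along $P_{a+1}$, with indices modulo $m$.
\item For each occurrence, take a \emph{tube} of $\ell+1$ rings, each an oriented $\ell$-cycle. Vertex $i$ of a ring is joined to vertices $i$ and $i+1$ of the next. The first ring is the corresponding cycle of the variable. The last is the cycle of the equation, reversed if the coefficient is $-1$.
\end{itemize}
Call the first two kinds of parts \emph{junctions}. The degree is at most an absolute constant, and $n=\mathrm{poly}(s)$. Hence $D\ge n^{c/\log\log n}$ for some $c>0$ and all large $s$. Let $U$ shift each equation cycle by the right side of its equation, and fix all other qubits.

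\paragraph{Completeness}
Let $z$ be a $0/1$ solution. Between two consecutive rings, swap along the edges $(i,i)$ and then along the edges $(i,i+1)$. This shifts the first ring by $-1$ and the second by $+1$. Doing so for all consecutive pairs in a tube takes depth $4$. The net effect is a shift by $-1$ on the first ring and by $+1$ on the last.

Apply this circuit to every tube whose variable equals $1$. Each tube meets only a constant number of others, so the total depth is constant. Each equation cycle is shifted by its right side. At a variable equal to $1$, each path is shifted once in each direction. What remains there permutes only qubits within distance $1$ of each of the two branch vertices, and a constant number of SWAPs undoes it. So $U$ is a SWAP circuit of absolute constant depth $d_0$.

\paragraph{Soundness}
Suppose a circuit $W$ of depth at most $D$ equals $U$. Cut each tube between two middle rings, and delete the gates that cross the cuts. This gives $W'=\bigotimes_JW_J$, where $W_J$ acts on junction $J$ and its half-tubes.

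By the lightcone argument, $W'$ agrees with $U$ outside the bands of $D$ rings on either side of each cut. Different bands of $J$ are far apart, so $W_J$ preserves the operator algebra of each. Hence
\[
W_J=U_J\otimes\bigotimes_\tau\beta_{J,\tau},
\]
where $U_J$ is the part of $U$ on $J$, and $\beta_{J,\tau}$ acts on the band of tube $\tau$. Use the ring coordinate of $\tau$ to define $\ind\beta_{J,\tau}$. By Fact~\ref{fact:index}, its absolute value is at most $D^2$.

Let $\tau$ join a variable $J$ to an equation $J'$, and put $z_\tau=\ind\beta_{J,\tau}$. In $W'W^\dagger$, all gates more than $D$ rings from the cuts cancel. So $\beta_{J,\tau}\otimes\beta_{J',\tau}$ is a circuit of depth at most $2D$ inside the tube. It follows that $\ind\beta_{J',\tau}=-z_\tau$.

Project an equation junction and its half-tubes onto the equation cycle. Since $W_{J'}$ is a circuit, its index is zero. By additivity, the signed sum of the $z_\tau$ equals the right side of the equation.

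For a variable junction, map $P_a$ to one half of the circle and all other paths to the other half. Extend this map along the half-tubes by the ring coordinate. The $a$th cycle is mapped identically, the $(a-1)$st is reflected, and all others are folded into half of the circle. Since $\ind W_J=0$, the $a$th and $(a-1)$st tubes have the same $z_\tau$. This holds for every $a$, so $z_\tau$ depends only on the variable.

We have found an integer solution with entries of absolute value at most $D^2<\gamma/4$. This is impossible in the second case of Fact~\ref{fact:cvp}, which proves the NP-hardness.

\paragraph{Consequence for learning}
Samples of a known qubit permutation can be generated classically. Suppose part 1 of Theorem~\ref{thm:main} held on these graphs for depth-$d_0$ SWAP circuits. Run that learner up to its time bound, and check that its output $V$ has the promised constant depth and gate set. Then test whether $V^\dagger P_iV=U^\dagger P_iU$ for all single-qubit Paulis $P_i$. Each test involves a constant number of gates from a fixed finite set, so it is a table lookup. This distinguishes the two cases in randomized polynomial time, and gives $\mathsf{NP}\subseteq\mathsf{BPP}$. \qed

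\end{document}
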